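\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\FC}{F_{\rm CM}}
\newcommand{\FL}{F_{\rm LOC}}
\newcommand{\FF}{F_{\rm FIX}}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Reconstruction of a pure state with local measurements\\ and fewer copies than the dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the estimation of an unknown pure state of large dimension $d$ from $N=\alpha d$ copies. Collective measurements reach an average fidelity $\alpha/(1+\alpha)$. We prove that if the copies are measured one at a time, with arbitrary adaptively chosen POVMs, the fidelity vanishes faster than every power of $\alpha$ as $\alpha\to0$. If the measurements are fixed in advance, it is exponentially small in $1/\alpha$. An explicit adaptive von Neumann scheme does much better than this and reaches $2^{-(1/2+o(1))\log_2^2(1/\alpha)}$. Fixed, adaptive and collective measurements, which are equivalent up to constant factors at high fidelity, are therefore separated by unbounded factors in the number of copies at low fidelity.
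\end{abstract}

\section{Introduction}

What can be learnt about an unknown pure state depends on the number $N$ of copies at hand and on the kind of measurement that can be made on them. Collective measurements (CM), which act on all the copies jointly, give the best reconstruction, and their performance is known exactly \cite{mp,hayashi,bm}. Local measurements, which act on one copy at a time, are what a laboratory can ordinarily afford. Two questions follow: \textit{i}) how much is lost by measuring locally, and \textit{ii}) how much of the loss can be recovered by classical communication, i.e.\ by letting each measurement depend on the earlier outcomes?

For a qubit, Bagan, Baig, Monras and Mu\~noz-Tapia \cite{source} found that local schemes attain the CM bound at leading order in $1/N$, and concluded that CM bring little advantage. Even classical communication turned out to be dispensable \cite{bmm}. Local and collective schemes agree at leading order in every fixed dimension $d$ \cite{hayashi,gm}. For growing $d$, fixed random measurements reach any high fidelity with the optimal number of copies, up to a constant factor \cite{krt,gkkt}. Large separations are known for other tasks, such as mixed-state tomography, purity testing and moment estimation \cite{chlls,cchl,liu}.

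These results on pure states all require $N\gg d$. For a register of a few tens of qubits one is in the opposite regime, and that is the one we consider. Write $\alpha=N/d$, and let $\FF\le\FL\le\FC$ be the best average fidelities of fixed local, adaptive local and collective schemes. For large $d$, $\FC$ tends to $\alpha/(1+\alpha)$. For small fixed $\alpha$ we know of no earlier bound on $\FL$ better than this, and of no local scheme known to keep a non-zero fidelity as $d\to\infty$.

We prove three bounds. First, for all $N\ge1$ and $d\ge2$,
\begin{equation}\label{r-fix}
\FF\le 2e^{-1/(200\alpha)}+2d^{-1/2}.
\end{equation}
Second, adaptive von Neumann measurements give a positive limiting fidelity for every fixed $\alpha>0$, and as $\alpha\to0$
\begin{equation}\label{r-low}
\liminf_{d\to\infty}\FL\ge 2^{-(1/2+o(1))\log_2^2(1/\alpha)}.
\end{equation}
Our main result is that there are absolute constants $c,\alpha_0>0$ such that, for all $N\ge1$ and $d$ with $\alpha\le\alpha_0$,
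\begin{equation}\label{r-up}
\FL\le \alpha^{\,c\ln\ln(1/\alpha)}+\frac1d\exp\!\big[(\ln 1/\alpha)^{4/5}\big].
\end{equation}
Thus the answers known for $N\gg d$ are reversed. Local schemes lose more than any power of $\alpha$, and classical communication saves an unbounded factor in copies.

The closest work in method is that of Liu \cite{liu} on estimating the moments $\tr\rho^t$. It uses filters that double the accessible moment at each round, which is akin to our scheme. It also contains the random colouring and the halving estimate for products of matrix martingales that we use below. Its lower bound concerns states bounded below by $I/2d$, with $N/d$ polynomially small in $d$. For pure states at fixed $\alpha$ two new obstacles appear. The likelihood has zeros, which make the martingales singular, and the posterior can acquire a macroscopic eigenvalue. Most of our proof is devoted to these.

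Section~\ref{s-guess} describes the optimal guess and an identity that it satisfies. Fixed measurements are treated in Section~\ref{s-fixed} and adaptive ones in Section~\ref{s-local}. The last section translates the bounds into numbers of copies and lists what remains open.

\section{Optimal guess}\label{s-guess}

The unknown state is a Haar distributed unit vector $\psi\in\mathbb C^d$. A POVM on one copy can be refined, without loss, into one of rank one. It is then described by a measure $\nu$ on the unit sphere with $\int uu^\dagger\,d\nu=I$. The outcome $u$ has probability $|z_u|^2\nu(du)$, where $z_u=u^\dagger\psi$. A \emph{local} scheme measures each copy once, and chooses $\nu$ from the earlier outcomes and its own randomness. It is \emph{fixed} if the choices do not depend on the outcomes. At the end a unit vector $v$ is guessed, and the fidelity is $F=\E|v^\dagger\psi|^2$.

Let $\rho$ be the mean of $\psi\psi^\dagger$ given the record. The best guess is a top eigenvector of $\rho$, as in \cite{source} for $d=2$, and it gives $F=\E\|\rho\|$. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_2$ for the Hilbert--Schmidt norm.

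It is often convenient to work in continuous time. Let $\psi$ be instead a complex Gaussian vector with $\E\psi\psi^\dagger=I$, the state being $\psi/|\psi|$, and let the copies arrive as a Poisson process of rate $|\psi|^2$. This clock is independent of the state, so the observer can simulate it. The outcomes, which we call clicks, have intensity $|z_u|^2\nu_t(du)\,dt$. Given the clicks $u_1,\dots,u_n$ up to time $t$, the posterior density is proportional to
\[
e^{-(1+t)|\psi|^2}\prod_{i=1}^n|z_i|^2,\qquad z_i=u_i^\dagger\psi,
\]
whatever the scheme. We denote posterior means by $\av{\cdot}$ and put $\Lambda_t=\av{\psi\psi^\dagger}=(d+n)\rho/(1+t)$.

For a set $\pi$ of clicks let $z_\pi=\prod_{i\in\pi}z_i$. Integration by parts in $\bar\psi$ gives
\begin{equation}\label{stein}
(1+t)\Big\langle\frac{\psi\psi^\dagger}{|z_\pi|^2}\Big\rangle
=\Big\langle\frac{I}{|z_\pi|^2}\Big\rangle
+\sum_{j\notin\pi}\Big\langle\frac{1}{|z_\pi|^2}\,\frac{u_j}{\bar z_j}\,\psi^\dagger\Big\rangle .
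\end{equation}
All denominators cancel against the density, so every integrand is a polynomial times a Gaussian. Note that $u_j/\bar z_j=u_ju_j^\dagger\psi/|z_j|^2$. For empty $\pi$ we get
\begin{equation}\label{cavity}
(d+n)\rho=I+\sum_{j=1}^n\frac{u_ju_j^\dagger\rho^{(j)}}{u_j^\dagger\rho^{(j)}u_j},
\end{equation}
where $\rho^{(j)}$ is computed without the factor $|z_j|^2$.

After rescaling $\psi$ by $\sqrt{1+t}$, the posterior is $|\Phi|^2d\gamma$. Here $\gamma$ is the standard Gaussian measure, and $\Phi\propto\prod_iz_i$ is a unit vector in the Bargmann space of entire functions in $L^2(\gamma)$. In this space, multiplication by $v^\dagger\psi$ is the adjoint of the derivative $\partial_v$, and
\begin{equation}\label{ccr}
\|(v^\dagger\psi)\Phi\|^2=|v|^2+\|\partial_v\Phi\|^2 .
\end{equation}
In particular $\rho\ge I/(d+n)$. This bound and a formula for $\rho$ in terms of permanents can also be found in \cite{wdh}.

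\section{Fixed local measurements}\label{s-fixed}

The benchmark is the collective fidelity \cite{mp,hayashi,bm}
\begin{equation}\label{cm}
\FC=\frac{N+1}{N+d}.
\end{equation}
It already implies \eqref{r-fix} when $N<\sqrt d/4$, and \eqref{r-fix} is trivial when $\alpha>1/100$. We assume that neither is the case. We shall show that if the posterior is not very mixed, its purity must grow exponentially as copies are added. Inequalities of this kind are familiar in percolation \cite{ab}.

In this section $\psi$ is a unit vector. Condition on the randomness of the scheme, so that the POVMs $\nu_1,\dots,\nu_N$ are given. Measure $n-N$ further copies with $\bar\nu=N^{-1}\sum_{i\le N}\nu_i$, and let $\Gamma_n=\E\tr\rho^2$ after $n$ copies. Then $\Gamma_n$ is non-decreasing, and $F\le\Gamma_N^{1/2}$.

Put $V_u=u^\dagger\rho u$ and let $c_u$ be the posterior mean of $\psi\bar z_u|z_u|^2$. A superscript $(j)$ means that outcome $j$ is omitted. Since the scheme is fixed, the law of $u_j$ given all the other outcomes is $V_u^{(j)}\nu_j(du)$. Moreover $\rho u=c_u^{(j)}/V_u^{(j)}$ for $u=u_j$. Multiplying \eqref{cavity} by $\rho$ and taking the mean trace, we get
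\[
(d+n)\Gamma_n=1+\sum_{j=1}^n\E\int\frac{(\rho^{(j)}u)^\dagger c_u^{(j)}}{V_u^{(j)}}\,d\nu_j .
\]
Apply the Cauchy--Schwarz inequality. The function $|x|^2/V$ is jointly convex, so by Jensen's inequality the superscripts can then be dropped. As $\sum_{j\le n}\nu_j=n\bar\nu$,
\[
(d+n)\Gamma_n\le1+n\Big(\E\int\frac{|\rho u|^2}{V_u}\,d\bar\nu\Big)^{1/2}\Big(\E\int\frac{|c_u|^2}{V_u}\,d\bar\nu\Big)^{1/2}.
\]
The first bracket is at most $(d+n)\Gamma_n$, because $V_u\ge1/(d+n)$. The second equals $\E|\rho_+u|^2$, where $u$ is outcome number $n+1$ and $\rho_+$ is the posterior mean after it.

We split $\rho_+=(\rho_+-\rho)+\rho$. By the martingale property, $\E\|\rho_+-\rho\|_2^2=\Gamma_{n+1}-\Gamma_n$. For the other part we use $|\rho u|^2\le V_u$ and obtain, for any $h>0$,
\[
\E|\rho u|^2=\E\int|z_u|^2|\rho u|^2d\bar\nu
\le\frac hd\,\Gamma_n+\int\E\big[(|z_u|^2-h/d)_+V_u\big]d\bar\nu
\le\frac{h\Gamma_n+4e^{-h/4}}d .
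\]
The last step is Cauchy--Schwarz, with $\E V_u^2\le\E|z_u|^4\le2/d^2$ and $\Pr(|z_u|^2>x)\le e^{-dx/2}$. Taking $h=1/\alpha$, we have for $N\le n<2N$
\begin{equation}\label{growth}
\Gamma_n\le\frac1d+2\alpha\,\Gamma_n^{1/2}\Big[\sqrt{d(\Gamma_{n+1}-\Gamma_n)}+\sqrt{\Gamma_n/\alpha+4e^{-1/(4\alpha)}}\Big].
\end{equation}

Suppose that $\Gamma_N$ exceeds both $4/d$ and $4e^{-1/(4\alpha)}$. Then the first and the last term on the right of \eqref{growth} are each at most $\Gamma_n/4$. Hence $\Gamma_{n+1}\ge\Gamma_n(1+d/16N^2)$. Since $\Gamma_{2N}\le1$ and $d/16N^2\le1$, this gives $\Gamma_N\le e^{-1/(32\alpha)}$. In all cases $\Gamma_N\le\max\{4/d,\,4e^{-1/(32\alpha)}\}$, and \eqref{r-fix} follows.

\section{Optimal local measurements}\label{s-local}

We now allow classical communication. We first give a scheme that attains \eqref{r-low}, and then prove that every scheme obeys \eqref{r-up}. From here on $\psi$ is Gaussian and time is continuous.

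\subsection{A doubling scheme}

A click in a direction whose amplitude is Gaussian doubles the mean squared amplitude. Superposing several such directions makes the amplitude nearly Gaussian again, so the doubling can be repeated. After about $\log_2(1/\alpha)$ rounds we hold a subspace that receives enough copies for ordinary tomography.

For that last step we use Theorem~2 of \cite{gkkt}. From $n$ copies of a pure state in dimension $D$, measured in Haar random bases, it gives an estimate whose error in trace norm exceeds $\eta$ with probability at most $\exp(2.2D-\eta^2n/480)$. Hence, for an absolute constant $C_0\ge1$, $C_0D$ copies give mean fidelity at least $1/2$ for every pure state.

Let $J\ge15$ be the least integer with $2^J\alpha\ge36C_0$, and let $\tau=2^{-J}/J$. Initially all vectors of the standard basis are \emph{active}. Repeat the following $J$ times. Split the active vectors into groups of $J$, discarding the remainder, and form the normalised sum of each group. Measure for a time $\tau$ in an orthonormal basis containing these sums. The sums that click exactly once are the new active vectors.

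Different groups involve disjoint coordinates of $\psi$. So, given which groups survived, the active amplitudes after $j$ rounds are independent, with a common circularly symmetric law $\mu_j$. Let $Z$ be the normalised sum of $J$ of them. A group survives with probability $\tau\,\E|Z|^2e^{-\tau|Z|^2}$, and $\mu_{j+1}$ is the law of $Z$ reweighted by $|Z|^2e^{-\tau|Z|^2}$.

Let $\lambda_j$ be the second moment of $\mu_j$. We claim that its moment of order $2p$ is at most $p!\,\lambda_j^p$ for every integer $p\ge1$. This holds for $j=0$. If it holds for $j$, it holds for $Z$, by termwise comparison with the Gaussian case. Also $\E|Z|^4\ge(2-1/J)\lambda_j^2$. The decreasing factor $e^{-\tau|Z|^2}$ can only lower moments, so $\mu_{j+1}$ has moments at most $\E|Z|^{2p+2}/\lambda_j\le(p+1)!\,\lambda_j^p$. In particular $\lambda_{j+1}\le2\lambda_j\le2^{j+1}$. On the other hand,
\[
\lambda_{j+1}\ge\frac{\E|Z|^4-\tau\E|Z|^6}{\lambda_j}\ge\Big(2-\frac4J\Big)\lambda_j\ge\sqrt3\,\lambda_j .
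\]
As $p+1\le3^{p/2}$ for $p\ge2$, the claim follows for $j+1$. We also obtain $\lambda_j\ge2^j(1-2/J)^J\ge2^j/9$, and a survival probability of at least $\tau\lambda_j/2$.

Now let $d\to\infty$. By the law of large numbers, the final active subspace has dimension $(\phi+o(1))d$, where
\[
\phi\ge\prod_{j=0}^{J-1}\frac{\tau\lambda_j}{2J}\ge2^{-J(J+1)/2}(18J^2)^{-J},
\]
and it carries a fraction $\phi\lambda_J+o(1)$ of the weight of the state. The rounds consume $(2^{-J}+o(1))d$ copies. This is less than $N/2$ with probability tending to one, and otherwise we guess at random.

Measure each of the remaining copies in a Haar random basis of the subspace, completed arbitrarily. Asymptotically at least $\alpha\phi\lambda_Jd/2\ge2C_0\phi d$ outcomes fall in the subspace, and they are distributed as measurements on the projected state. The limiting fidelity is therefore at least $\phi\lambda_J/2\ge\phi/2$. Since $J=\log_2(1/\alpha)+O(1)$ for small $\alpha$, this proves \eqref{r-low}.

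\subsection{Regular and exceptional clicks}

Fix any local scheme and run it up to time $a=2\alpha$, using an arbitrary POVM after the $N$th click. Put $\Lambda=\Lambda_a$, and for a level $L\ge1$ to be chosen let
\[
T=\E\tr(\Lambda-L)_+\le d .
\]
With probability at least $1/4$ we have $|\psi|^2\ge d/2$ and at least $N$ clicks. The norm and the clock are independent of the state and of the first $N$ outcomes. Therefore
\begin{equation}\label{FT}
F\le\frac8d\,\E\|\Lambda\|\le\frac8d\,(L+T).
\end{equation}

To bound $T$ we iterate \eqref{stein}, which expands $\Lambda$ in paths of clicks. Short paths form a bounded operator. Long paths are small, because each new click can at best double the length of a path.

We take $a$ below a sufficiently small absolute constant. Let $K$ be the largest integer with $k:=K2^K\le(\ln1/a)^{1/4}$, and set
\[
\delta=a^K,\qquad p=\lceil\log_2(1/\delta)\rceil,\qquad B=2p+1,\qquad M=\lceil1/\delta\rceil,\qquad\epsilon=a/M .
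\]
The symbol $\kappa$ stands for any quantity between $1$ and $\exp[O(k^3\ln\ln(1/a))]$, uniformly in $d$ and in the scheme. Its value may change from line to line, and $\kappa=a^{-o(1)}$. The level $L$ will be such a quantity, so we may assume $6La\le1$.

We first set aside a few clicks so that the others have a bounded Gram matrix. This is done with a moving barrier, as in \cite{bss}. Let $A_t$ be the sum of $u_iu_i^\dagger$ over the regular clicks up to time $t$, and let $R_t=(2p+t/a-A_t)^{-1}$. A direction $u$, or a click in that direction, is \emph{regular} at time $t$ if
\[
u^\dagger\Lambda_{t-}u\le2L\qquad\text{and}\qquad u^\dagger R_{t-}u\le1/p .
\]
Let $X_t$ be the set of the remaining, \emph{exceptional}, directions. All of this is determined by the record. A regular click keeps $R$ positive. Hence $A_a\le B$, and the Gram matrix $G_{ij}=u_i^\dagger u_j$ of the regular clicks has $\|G\|\le B$.

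Put $s=u^\dagger Ru\le1/p$ and $e=R^{1/2}u/\sqrt s$. A regular click changes $R$ into $R^{1/2}HR^{1/2}$ with $H=I+ee^\dagger s/(1-s)$. The Lieb--Thirring inequality \cite{lt}, $\tr(R^{1/2}HR^{1/2})^p\le\tr R^pH^p$, shows that $\tr R^p$ increases by at most
\[
\big((1-s)^{-p}-1\big)\,e^\dagger R^pe\le3p\,u^\dagger R^{p+1}u .
\]
Given the record, regular clicks have intensity at most $2L\,\nu_t$. They thus raise $\tr R^p$ at a mean rate of at most $6pL\tr R^{p+1}$, while the barrier lowers it at the rate $(p/a)\tr R^{p+1}$. So $\tr R_t^p$ is a supermartingale, and
\[
\E\,\nu_t\{u^\dagger R_tu>1/p\}\le p^p\,\E\tr R_t^p\le2^{-p}d\le\delta d .
\]
If $u^\dagger\Lambda_tu>2L$, then $u^\dagger\Lambda_tu\le2u^\dagger(\Lambda_t-L)_+u$. Moreover $\E\tr(\Lambda_t-L)_+\le T$, since $\Lambda_t$ is a martingale. Together these give
\begin{equation}\label{exc}
\E\int_{X_t}(1+|z_u|^2)\,d\nu_t\le4T+(1+2L)\delta d .
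\end{equation}

\subsection{Path expansion}

A \emph{path} is a sequence $\pi=(i_1,\dots,i_m)$ of distinct regular clicks, in any temporal order. Its weight is
\[
U_\pi=|z_\pi|^{-2}\,u_{i_1}u_{i_1}^\dagger\cdots u_{i_m}u_{i_m}^\dagger ,
\]
with $U_\emptyset=I$. Divide $[0,a]$ into $M$ blocks of length $\epsilon$, and introduce non-commuting letters $x_1,\dots,x_M$. Let $[x_{b_1}\cdots x_{b_m}]$ be the sum of $U_\pi$ over the paths with $i_l$ in block $b_l$ for every $l$, and extend $[\,\cdot\,]$ linearly. Put
\[
y_b=x_b-\epsilon,\qquad \zeta=\sum_{j\ \rm exceptional}u_j/\bar z_j .
\]
Since $M\epsilon=a$, Eq.~\eqref{stein} says that for every polynomial $Q$ in the letters
\begin{equation}\label{step}
\av{[Q]\psi\psi^\dagger}=\av{[Q]}+\av{[Q]\zeta\psi^\dagger}+\sum_b\av{[Qy_b]\psi\psi^\dagger}.
\end{equation}

We iterate \eqref{step} from $Q=1$ until a stopping rule applies to the word $y_{b_1}\cdots y_{b_m}$. Rule~1 stops after one letter. To define rule $j+1$, let $r$ be the first position at which $\max(b_1,\dots,b_m)$ occurs. We stop as soon as
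\begin{itemize}
\item[(i)] $r=m\ge2^K$, or
\item[(ii)] $r<m$ and $b_m=b_r$, or
\item[(iii)] $r<m$, $b_m<b_r$, and rule $j$ stops at the word $y_{b_{r+1}}\cdots y_{b_m}$.
\end{itemize}
In a word that has not been stopped we have $r<2^K$, and the part after position $r$ has not been stopped by rule $j$. By induction, rule $j$ stops within $j2^K$ letters.

Let $S_j$ be the sum of the words at which rule $j$ stops. Let $P_j$ be the sum of their distinct proper prefixes, including the empty word. With $S=S_K$ and $P=P_K$, all words have length at most $k$, and
\begin{equation}\label{expansion}
\Lambda=\av{[P]}+\av{[P]\zeta\psi^\dagger}+\av{[S]\psi\psi^\dagger}.
\end{equation}
A superscript $<b$ will restrict a sum to words whose letters all have index below $b$. Split $P_j=P_{j,\rm long}+P_{j,\rm short}$ according to whether or not the length is at least $2^K-1$. The three ways of stopping give, for $b'\le M+1$,
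\begin{equation}\label{recursion}
S_{j+1}^{<b'}=\sum_{b<b'}\Big(P_{j+1,\rm long}^{<b}\,y_b+P_{j+1,\rm short}^{<b}\,y_b\,P_j^{<b}\,y_b+P_{j+1,\rm short}^{<b}\,y_b\,S_j^{<b}\Big).
\end{equation}

Call a product of at most $k$ forms $\sum_bc_by_b$, with $|c_b|\le1$, \emph{simple}. Each of the sums $S_j^{<b}$, $P_j^{<b}$, and each of their parts of given length, is a combination of simple products whose coefficients have total modulus at most $\kappa$. Indeed, the rules depend only on the length $m$ and the order type of $(b_1,\dots,b_m)$. There are at most $m^m$ order types, and each is fixed by $m-1$ comparisons. The indicator of $b<b'$ or of $b=b'$ is a function of $b-b'\in\mathbb Z_{2M}$ whose Fourier coefficients have total modulus $O(\ln M)$. The restriction $<b$ is absorbed in the $c_b$.

\subsection{Removing the singularities}

The factors $|z_i|^{-2}$ in $[S]$ are too singular for second-moment estimates. Truncating them would make an error that is too large. We subtract rapidly oscillating terms instead, which the posterior hardly sees. For $1\le l\le k$ let $\omega_l=4^l\sqrt{\ln(1/\delta)}$ and
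\[
\chi_l(z)=\mathop{\rm avg}_{|\theta|=\omega_l}\exp\!\big[\sqrt{1+a}\,(\bar\theta z-\theta\bar z)\big],\qquad
\xi_l(z)=\frac{1-\chi_l(z)}{|z|^2},
\]
where the average is over the circle. Then $0\le\xi_l\le2\omega_l^2$ and $\xi_l|z|^2\le2$. Put also $\xi_0=|z|^{-2}$.

Give each click an independent uniform colour in $\{0,\dots,k\}$, and define
\[
Y_l(b)=(k+1)\sum_i\xi_l(z_i)\,u_iu_i^\dagger-\epsilon I ,
\]
the sum being over the regular clicks of colour $l$ in block $b$. Let $\tilde S$ be obtained from $S$ by replacing each word $y_{b_1}\cdots y_{b_m}$ with the matrix
\[
Y_1(b_1)\cdots Y_{m-1}(b_{m-1})\,Y_0(b_m).
\]
Averaging over the colours removes repeated clicks and cancels the factors $k+1$, as in \cite{liu}. It thus reproduces $[S]$, except that a click in a non-final position $l$ of the word carries an extra factor $1-\chi_l$. From now on $\av{\cdot}$ includes this average.

\begin{lemma}\label{l-main}
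For every record with $n$ clicks and every projector $\Pi$, with $q=\tr\Pi\Lambda$,
\begin{align}
\|\av{[P]}\|&\le\kappa,\label{la}\\
|\tr\Pi\av{[P]\zeta\psi^\dagger}|&\le\kappa\,q^{1/2}\av{|\zeta|^2}^{1/2},\label{lb}\\
|\tr\Pi\av{([S]-\tilde S)\psi\psi^\dagger}|&\le\kappa\,\delta\,(d+n).\label{lc}
\end{align}
The quantities $\kappa$ here do not depend on $L$.
\end{lemma}

The proof uses a standard bound on multilinear Schur multipliers (cf.\ \cite{jtt}). For a matrix $h$ indexed by the regular clicks, let $\|h\|_*$ be the infimum of $\max_i|p_i|\max_j|q_j|$ over all representations $h_{ij}=(p_i,q_j)$ as inner products. This is a norm, and it is submultiplicative under entrywise products. It is at most $1$ for $G_{ij}$, $\bar G_{ij}$ and $\delta_{ij}$, and it is at most the largest Euclidean norm of a row. The rows of $G$ have norm at most $\sqrt B$. Hence
\begin{equation}\label{mult}
\|1_{i\ne j}\|_*\le2,\qquad
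\|e^{{\rm Re}(cG_{ij})}\|_*\le e^{|c|},\qquad
\|e^{{\rm i}\,{\rm Im}(cG_{ij})}\|_*\le1+|c|\sqrt B .
\end{equation}

\begin{lemma}\label{l-schur}
Let $f_i,g_i$ be vectors in a Hilbert space and $V_l(i)$ contractions on it. For any matrices $h^{ll'}$,
\begin{multline*}
\Big|\sum_{i_1,\dots,i_m}G_{i_1i_2}\cdots G_{i_{m-1}i_m}\prod_{l<l'}h^{ll'}_{i_li_{l'}}\;\big(f_{i_1},V_1(i_1)\cdots V_m(i_m)\,g_{i_m}\big)\Big|\\
\le B^{m-1}\prod_{l<l'}\|h^{ll'}\|_*\,\Big(\sum_i\|f_i\|^2\Big)^{1/2}\Big(\sum_i\|g_i\|^2\Big)^{1/2}.
\end{multline*}
The same holds with $G$ transposed.
\end{lemma}

\begin{proof}
For each pair $l<l'$ write $h^{ll'}_{ij}=(p_i,q_j)$. Let $V_{l'}(j)$ also create an auxiliary tensor factor in the state $q_j$, and let $V_l(i)$ contract it with $p_i$. The sum becomes $(f,V_1GV_2\cdots GV_mg)$, where the $V_l$ are block diagonal in the click index and $G$ acts on that index only.
\end{proof}

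\begin{proof}[Proof of Lemma \ref{l-main}]
Decompose into simple products, and expand each form as $\sum_bc_bx_b$ minus a constant of modulus at most $1$. At the cost of a factor $\kappa$, it then suffices to treat sums $\sum_\pi c_1(i_1)\cdots c_m(i_m)U_\pi$ with $|c_l|\le1$ and $m\le k$. The case $m=0$ is immediate. We rescale $\psi$ and pass to the Bargmann space, which costs a factor of at most $2^{k+1}$.

The displacement operators $D(w)f(\psi)=e^{w^\dagger\psi-|w|^2/2}f(\psi-w)$ are unitary. They satisfy
\begin{gather}
D(w)D(w')=e^{{\rm i}\,{\rm Im}\,w^\dagger w'}D(w+w'),\qquad
\partial_vD(w)=D(w)(\partial_v+w^\dagger v),\label{weyl}\\
\int\bar f\,g\;e^{w^\dagger\psi-\psi^\dagger w}\,d\gamma=e^{-|w|^2/2}\big(f,D(w)g\big).\label{toeplitz}
\end{gather}
Division by $z_u$ is a mixture of displacements. Namely, for a polynomial $f$ divisible by $z_u$,
\begin{equation}\label{divide}
\frac f{z_u}=\beta_uf,\qquad \beta_u=-\int_{\mathbb C}D(\theta u)\,e^{-|\theta|^2/2}\,\frac{d^2\theta}{\pi\theta}.
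\end{equation}
To check this, expand $f(\psi-\theta u)$ in powers of $\theta$. The integral $\int e^{-|\theta|^2+\bar\theta z}\theta^{j-1}d^2\theta/\pi$ equals $z^{j-1}$ for $j\ge1$ and vanishes for $j=0$. So $\beta_uf=(f(\psi)-f(\psi-z_uu))/z_u$, and the second term is zero.

Write $\beta_\pi=\beta_{u_{i_1}}\cdots\beta_{u_{i_m}}$, and let $\mathcal I$ be a set of positions in the path, carrying distinct frequencies. We denote by $\chi_l$ and $\omega_l$ the function and frequency carried by position $l$. For polynomials $f,g$ divisible by $z_\pi$, Eqs.~\eqref{toeplitz} and \eqref{divide} give
\begin{equation}\label{fock}
\int\frac{\bar f\,g}{|z_\pi|^2}\prod_{l\in\mathcal I}\chi_l\;d\gamma
=\mathop{\rm avg}_{|\theta_l|=\omega_l}e^{-|w|^2/2}\big(f,\beta_\pi^\dagger D(w)\beta_\pi\,g\big),\qquad w=\sum_{l\in\mathcal I}\theta_lu_{i_l}.
\end{equation}
Insert \eqref{divide} for the $2m$ operators $\beta$, and let $\sigma$ be the sum of the moduli of all the variables $\theta$. By \eqref{weyl} we can bring the displacements into the order of the path, or the reverse order. The result is $\prod_lD(\tau_lu_{i_l})$ times a constant phase and phases $\exp[{\rm i}\,{\rm Im}(c_{ll'}G_{i_li_{l'}})]$. The numbers $\tau_l$ and $c_{ll'}$ do not depend on the path, and $|c_{ll'}|=O(\sigma^2)$.

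Lemma~\ref{l-schur} now applies, with the distinctness of the clicks included among the multipliers. By \eqref{mult}, the phases and the distinctness cost at most $(2+O(\sigma^2\sqrt B))^{k^2}$. The measure in \eqref{divide} is finite and has Gaussian tails, so this integrates to $\kappa$, even with an extra factor $\sigma$.

For \eqref{la} take $\mathcal I=\emptyset$, $f_i=(u_i^\dagger v)\Phi$ and $g_i=(u_i^\dagger v')\Phi$, with unit vectors $v,v'$. Both families have squared norms summing to at most $B$.

For \eqref{lc} take $f_i=(u_i^\dagger\Pi\psi)\Phi$ and $g_i=z_i\Phi$. Their squared norms sum to at most $B(d+n)$. Expanding $\prod(1-\chi_l)-1$ leaves fewer than $2^k$ terms, all with $\mathcal I\ne\emptyset$. By \eqref{mult}, the factor $e^{-|w|^2/2}$ is a product of multipliers of total norm at most
\[
\exp\Big(-\frac12\sum_{l\in\mathcal I}\omega_l^2+\sum_{l<l'\in\mathcal I}\omega_l\omega_{l'}\Big)
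\le\exp\Big(-\frac16\sum_{l\in\mathcal I}\omega_l^2\Big)\le\delta .
\]
Here we used that the frequencies grow by factors of at least $4$.

For \eqref{lb} take $\mathcal I=\emptyset$ and $f_i=(\zeta^\dagger u_i)\Phi$. This is a polynomial in $\psi$ divisible by every $z_\pi$, and $\sum_i\|f_i\|^2\le B\av{|\zeta|^2}$. A path contributes its product of entries of $G$ times
\[
\big(\beta_\pi f_{i_m},\,\partial_{\Pi u_{i_1}}\beta_\pi\Phi\big).
\]
Move the derivative onto $\Phi$ by \eqref{weyl}, and apply Lemma~\ref{l-schur} to the reversed path. One term has $g_i=\partial_{\Pi u_i}\Phi$. The other $m$ terms contain a factor $u_{i_l}^\dagger\Pi u_{i_1}$, with a coefficient of modulus at most $\sigma$. This factor is $|\Pi u_{i_1}|$ times a multiplier of norm at most $1$ (a bounded scalar if $l=1$), so we take $g_i=|\Pi u_i|\Phi$. By \eqref{ccr},
\[
\sum_i\big(\|\partial_{\Pi u_i}\Phi\|^2+|\Pi u_i|^2\big)=\sum_i\|(u_i^\dagger\Pi\psi)\Phi\|^2\le2Bq ,
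\]
which completes the proof.
\end{proof}

Let $\kappa_0$ be the quantity in \eqref{la}. We now fix $L=2\kappa_0$, and let $\Pi$ project on the eigenvalues of $\Lambda$ above $L$. By \eqref{expansion}, Lemma~\ref{l-main} and the Cauchy--Schwarz inequality,
\[
q\le\kappa_0\tr\Pi+q^{1/2}\Big(\kappa\av{|\zeta|^2}^{1/2}+\av{|\tilde S\psi|^2}^{1/2}\Big)+\kappa\delta(d+n).
\]
We absorb $q/2$ into the left side and use $\tr(\Lambda-L)_+=q-L\tr\Pi$ and $\E n=ad$. This gives
\begin{equation}\label{Tbound}
T\le\kappa\big(\E|\zeta|^2+\E|\tilde S\psi|^2+\delta d\big).
\end{equation}

\subsection{Martingale estimates}

We now use the filtration that contains $\psi$ from the start, together with the past record and colours. Let $\Delta$ stand for any quantity of the form $\kappa(\kappa a)^Kd+\kappa aT$.

The vector $\zeta$ is a martingale plus a drift. Its jumps $u/\bar z_u$ have intensity $|z_u|^2\nu_t$ on $X_t$, so the quadratic variation grows at a rate of at most $\nu_t(X_t)$. The drift is $\int_{X_t}uu^\dagger d\nu_t\,\psi$. As this matrix lies between $0$ and $I$, the drift has squared norm at most $\int_{X_t}|z_u|^2d\nu_t$. By \eqref{exc},
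\begin{equation}\label{zeta}
\E|\zeta|^2\le\Delta .
\end{equation}

Let $Y_l(dt)$ be the matrix-valued measure with an atom $(k+1)\xi_l(z_i)u_iu_i^\dagger$ at each regular click of colour $l$, and continuous part $-I\,dt$. Its mass on block $b$ is $Y_l(b)$. Its drift is $\int_{X_t^c}\xi_l|z_u|^2uu^\dagger d\nu_t-I$, which has norm at most $1$.

Let $H$ and $H'$ be predictable, with $H$ a matrix and $H'$ a matrix or a vector. For $l\ge1$, the quadratic variation of $\int H\,Y_l(dt)\,H'$ grows at a rate of at most $\kappa\int|Hu|^2|H'^\dagger u|^2d\nu_t$, because $\xi_l^2|z|^2\le4\omega_l^2$. Completeness of $\nu_t$ then gives
\begin{equation}\label{m1}
\E\Big\|\int H\,Y_l(dt)\,H'\Big\|_2^2\le\kappa\int\E\min\big\{\|H\|^2\|H'\|_2^2,\ \|H\|_2^2\|H'\|^2\big\}\,dt .
\end{equation}
For $l=0$, the jumps of $Y_0\psi$ are $(k+1)u/\bar z_u$, and its drift is $-\int_{X_t}uu^\dagger d\nu_t\,\psi$. If $\|H\|\le\kappa$, the argument used for $\zeta$ gives
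\begin{equation}\label{m2}
\E\Big|\int H\,Y_0(dt)\,\psi\Big|^2\le\kappa\int\E\|H\|_2^2\,dt+\Delta .
\end{equation}

Next let $W(t)$ be a product of $m\le k$ factors $\int_0^tc_l\,Y_l(dt')$, with deterministic functions $|c_l|\le1$ and distinct non-zero colours. Since $A_a\le B$, we always have $\|W(t)\|\le\kappa$. We claim that, for $0\le j\le K$,
\begin{equation}\label{halving}
\E\|W(t)\|_2^2\le\kappa(\kappa a)^jd\qquad\text{if }m\ge2^j-1 .
\end{equation}
This is the halving estimate of \cite{liu}, and it is clear for $j=0$. Different colours have no common jumps, so $W(t)$ is a sum of $m$ integrals $\int c_l\,W'\,Y_l(dt')\,W''$. In each of them, $W'$ or $W''$ has at least $2^{j-1}-1$ factors. Applying \eqref{m1}, with the operator norm on the other side, gives the induction step.

It remains to bound $\tilde S\psi$. Evaluate $S_j^{<b}$ in the same way as $S$, using any run of consecutive non-zero colours for the non-final letters and colour $0$ for the final one. Let $r_j$ be the largest value of $\E|\tilde S_j^{<b}\psi|^2$ over all $b$ and all such runs. By \eqref{m2}, $r_1\le\kappa ad+\Delta$.

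In \eqref{recursion}, separate the factors $P^{<b}$ by length, so that all colours are determined. Each such factor is evaluated to a matrix that is known at the start of block $b$. It is a combination of simple products, so it has norm at most $\kappa$. We treat the three terms in turn.

\emph{First term.} It has the form $\int H\,Y_0(dt)\psi$, where $H$ comes from words of length at least $2^K-1$. By \eqref{halving} and \eqref{m2}, its mean square is at most $\Delta$.

\emph{Second term.} It has the form $\sum_bH\,Y_l(b)\,H'\,Y_0(b)\psi$. Let $\hat Y_l(t)$ be the mass of $Y_l$ from the start of the current block up to, but excluding, time $t$. The term equals
\[
\int H\,Y_l(dt)\,H'\,\hat Y_0(t)\psi+\int H\,\hat Y_l(t)\,H'\,Y_0(dt)\psi .
\]
A block has length $\epsilon$, so $\E\|\hat Y_l(t)\|_2^2$ and $\E|\hat Y_0(t)\psi|^2$ are at most $\kappa\epsilon d\le\kappa\delta d$. Also $\|\hat Y_l(t)\|\le\kappa$. By \eqref{m1} and \eqref{m2}, the mean square is at most $\Delta$.

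\emph{Third term.} It has the form $\int H\,Y_l(dt)\,\tilde S_j^{<b}\psi$, with $b$ the current block. By \eqref{m1}, its mean square is at most $\kappa a\,r_j$.

Thus $r_{j+1}\le\kappa a\,r_j+\Delta$, with constants that do not depend on $j$. Since $\kappa a\le1/2$,
\begin{equation}\label{rem}
\E|\tilde S\psi|^2\le r_K\le\Delta .
\end{equation}

\subsection{Asymptotic fidelity}

Inserting \eqref{zeta} and \eqref{rem} into \eqref{Tbound} gives
\[
T\le\kappa(\kappa a)^Kd+\kappa aT .
\]
For small $a$ we have $\kappa a\le\sqrt a$, so the last term can be absorbed, and $T\le a^{K/3}d$. By the choice of $K$ we also have $K\ge\frac15\log_2\ln(1/a)$ and $8L\le\exp[(\ln1/\alpha)^{4/5}]$. Recalling that $a=2\alpha$, Eq.~\eqref{FT} becomes
\[
F\le\alpha^{\,c\ln\ln(1/\alpha)}+\frac1d\exp\!\big[(\ln1/\alpha)^{4/5}\big]
\]
for an absolute $c>0$. The scheme was arbitrary, so \eqref{r-up} is proved.

\section{Conclusions}

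We have compared the three kinds of measurement when there are fewer copies than dimensions. Fix a small target fidelity $F$ and let $d\to\infty$. By \eqref{cm} and \eqref{r-fix}--\eqref{r-up}, the least numbers of copies satisfy
\begin{gather*}
\frac{N_{\rm CM}}d\to\frac F{1-F},\qquad
\frac{N_{\rm FIX}}d\ge\frac{1-o(1)}{200\ln(2/F)},\\
F^{\,O(1/\ln\ln(1/F))}\le\frac{N_{\rm LOC}}d\le2^{-(1-o(1))\sqrt{2\log_2(1/F)}},
\end{gather*}
where the error terms refer to $F\to0$. Hence $N_{\rm LOC}/N_{\rm CM}=F^{-1+o(1)}$. This is the largest exponent possible, since $O(d)$ local measurements already give constant fidelity. The ratio $N_{\rm FIX}/N_{\rm LOC}$ grows faster than every power of $\ln(1/F)$.

The bound \eqref{r-up} also holds at finite $d$. For fixed $0<\eta<1$, reaching fidelity $d^{-1+\eta}$ takes $O(d^\eta)$ copies collectively, but at least $d^{1-O(1/\ln\ln d)}$ copies locally.

Three questions remain open. Our two bounds on $\FL$ are both superpolynomial in $\alpha$, but they do not match, and we expect the doubling scheme to give the true order of $\ln\FL$. We have not decided whether fixed schemes have a threshold below which their limiting fidelity is exactly zero. Finally, we have assumed that each copy is measured once, so protocols that measure a copy weakly and return to it later are not covered.

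\end{document}
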